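# Sharp Hölder Exponents for Nearest Positive Semidefinite Matrix Completions

Claude

*Autonomous unpublished manuscript*

**Abstract**

Let $G$ be a graph and let $A$ range over the $G$-partial matrices that have a positive definite completion. A theorem of Qi implies that, for chordal $G$, the positive semidefinite completion of $A$ nearest to a fixed matrix is locally Lipschitz in $A$. In this paper, we determine for every graph the best local Hölder exponent valid for all such problems, when all prescribed entries may vary. It is (i) $1$ if $G$ is chordal; (ii) $2/3$ if $G$ is a cycle of length at least four joined to a possibly empty clique; (iii) $1/2$ for every other graph. We also consider estimates in which one of the two partial matrices is fixed. If $G$ can be made chordal by deleting $k$ edges, these hold with exponent $2^k/(2^{k+1}-1)$. For every $k\ge1$, this rate is attained by a nearest correlation matrix problem in which a single prescribed zero is perturbed.

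**Key words:** Chordal graph, constraint nondegeneracy, Hölder stability, matrix completion, semidefinite programming.

**AMS subject classifications.** 15A83, 90C22, 90C31

## 1 Introduction

Chordal graphs are the patterns for which the positive semidefinite completion problem is best understood. Grone, Johnson, Sá and Wolkowicz [7] characterized them by the existence of completions, and Qi [9] characterized them by constraint nondegeneracy in semidefinite programming (SDP). Qi deduced that nearest completions on chordal graphs are stable under perturbation of the data. We determine how much of this stability remains on each of the other graphs.

To state the results we need a few definitions. Let $G=(V,E)$ be a simple graph with $V=\{1,\dots,n\}$. A *hole* is an induced cycle of length at least four, and $G$ is *chordal* if it has no hole. We call $G$ a *generalized wheel* if it consists of a hole and $m\ge0$ further vertices, each adjacent to all other vertices of $G$.

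Let $\mathcal S^n$ be the space of real symmetric $n\times n$ matrices and $\mathcal S^n_+$ the positive semidefinite cone. We identify the $G$-partial matrices with the elements of

$$\mathcal S^G:=\{A\in\mathcal S^n \mid A_{ij}=0 \text{ if } i\ne j \text{ and } (i,j)\notin E\}.$$

Let $\pi$ be the orthogonal projection onto $\mathcal S^G$. Then $X$ is a *completion* of $A$ if $\pi X=A$. The set $\mathcal P_G:=\{\pi X\mid X\succ0\}$ is open in $\mathcal S^G$ and consists of the data that satisfy the Slater condition. For $A\in\mathcal P_G$ and $C\in\mathcal S^n$, the *nearest completion* is

$$\Phi(A,C):=\operatorname{argmin}\left\{\tfrac12\|X-C\|^2 \;\middle|\; X\succeq0,\ \pi X=A\right\}.\tag{1}$$

As a metric projection, $\Phi(A,\cdot)$ is nonexpansive. Our concern is the dependence on $A$. For $0<\alpha\le1$, we say that $G$ is *$\alpha$-stable* if for every $C\in\mathcal S^n$ and $\bar A\in\mathcal P_G$ there is a constant $\kappa$ such that

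$$\|\Phi(A,C)-\Phi(A',C)\|\le\kappa\|A-A'\|^\alpha\tag{2}$$

for all $A,A'\in\mathcal S^G$ near $\bar A$. We say that $G$ is *$\alpha$-calm* if the same is required only for $A'=\bar A$.

Chordal graphs are $1$-stable [9, Sec. 4]. Every graph is $\frac12$-stable, by classical estimates that go back to Daniel [4]; see also [2, 6]. Constraint nondegeneracy is necessary for strong regularity of the optimality system [14], but this does not say which graphs are $1$-stable. Strong regularity involves the multipliers, and the primal solution can be Lipschitz without it, as happens for polyhedral constraints.

Two earlier examples are close to our subject. Robinson [10] gave a strongly convex program, with a perturbed constraint matrix and nonunique multipliers, whose solution is not Lipschitz. Bonnans and Shapiro [2, Example 4.54] gave a $2\times2$ quadratic SDP whose solution moves by order $t^{2/3}$ under a perturbation of size $t$; see also [5]. For completion problems, Tanigawa [15] studied the singularity degree, which concerns failure of the Slater condition, and Sekiguchi and Tanigawa [11] studied the set of data that admit a degenerate completion. The papers [3, 8] treat semismoothness and Newton's method for projections onto a fixed spectrahedron. To our knowledge, the best exponent in (2) has not been determined before for any nonchordal graph.

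We will show that only three exponents occur (Theorem 3.7). Chordal graphs have exponent $1$, generalized wheels have exponent $2/3$, and on every other graph the classical exponent $1/2$ cannot be improved. Calmness deteriorates more gradually, along the sequence

$$\theta_k:=\frac{2^k}{2^{k+1}-1}=1,\ \frac23,\ \frac47,\ \frac8{15},\ \dots\qquad(k=0,1,2,3,\dots).$$

A graph that becomes chordal after deleting $k$ edges is $\theta_k$-calm, and this is sharp for each $k$ (Theorem 4.2).

Section 2 contains the facts we need about nondegeneracy and the optimality conditions. Section 3 proves the classification, and Section 4 treats calmness. Section 5 lists what is left open.

**Notation:** We use the trace inner product and the Frobenius norm. The eigenvalues of $X$ are $\lambda_1(X)\ge\dots\ge\lambda_n(X)$, and $X^+$ is its Moore–Penrose inverse. For $i\neq j$, $E^{ij}:=e_ie_j^T+e_je_i^T$. The letters $c$ and $\kappa$ denote positive constants. They may change from line to line and, like the constants in $O(\cdot)$, depend only on the unperturbed problem.

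## 2 Constraint Nondegeneracy and Optimality Conditions

Let $X\succeq0$ and let $\Pi$ be the orthogonal projector onto $\ker X$. The largest subspace in the tangent cone of $\mathcal S^n_+$ at $X$ and its orthogonal complement are [1]

$$\mathcal T=\{K\in\mathcal S^n\mid \Pi K\Pi=0\},\qquad \mathcal T^\perp=\{N\in\mathcal S^n\mid NX=0\}.$$

**Definition 2.1** *The matrix $X$ is* nondegenerate *if $\pi(\mathcal T)=\mathcal S^G$. The elements of $\mathcal Z:=\mathcal S^G\cap\mathcal T^\perp$ are the* stresses *of $X$, and the elements of $\mathcal F:=\mathcal T\cap\ker\pi$ are its* flexes.

The last two terms come from rigidity theory. If $X$ is the Gram matrix of $p_1,\dots,p_n$, then $Z\in\mathcal S^G$ is a stress exactly when $\sum_jZ_{ij}p_j=0$ for all $i$. Taking orthogonal complements gives

$$\pi(\mathcal T)=\mathcal S^G\cap\mathcal Z^\perp,\qquad\mathcal F^\perp=\mathcal S^G+\mathcal T^\perp.\tag{3}$$

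Hence $X$ is nondegenerate if and only if $\mathcal Z=\{0\}$. Equivalently, the continuous function

$$\mu(X):=\min\{\operatorname{Trace}(YXY)\mid Y\in\mathcal S^G,\ \|Y\|=1\}$$

is positive at $X$.

**Lemma 2.2** [9, Thm. 3.4] *If $G$ is chordal, $X\succeq0$ and $\pi X\in\mathcal P_G$, then $X$ is nondegenerate.*

Directions in $\mathcal T$ can be realized by congruences. For $K\in\mathcal T$, put $U_K:=\frac12(I+\Pi)KX^+$. Since $X^+X=I-\Pi$, we have

$$U_KX+XU_K^T=K,\qquad NU_K=NKX^+\quad\text{for } N\in\mathcal T^\perp.\tag{4}$$

Now let $A\in\mathcal P_G$. By the Slater condition, a completion $X\succeq0$ of $A$ equals $\Phi(A,C)$ if and only if there is a *multiplier* $S$ with

$$S\succeq0,\qquad SX=0,\qquad Y:=X-C-S\in\mathcal S^G.\tag{5}$$

Fix $\bar A\in\mathcal P_G$ with a completion $X^\circ\succ0$. There is $\gamma>0$ such that every $A$ near $\bar A$ has the completion

$$X^\circ_A:=X^\circ+A-\bar A\succeq\gamma I.\tag{6}$$

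**Lemma 2.3** *Fix $\bar A\in\mathcal P_G$ and $C\in\mathcal S^n$. For $A,A'$ near $\bar A$, let $(X,S,Y)$ and $(X',S',Y')$ be corresponding solutions of (5). Write $\Delta A:=A-A'$, $\Delta X:=X-X'$ and $\Delta Y:=Y-Y'$. Then these solutions are uniformly bounded, and*

$$\|\Delta X\|^2\le\|\Delta Y\|\,\|\Delta A\|,\tag{7}$$

$$\big(\mu(X)+\mu(X')\big)\|\Delta X\|^2\le\kappa\|\Delta A\|^2.\tag{8}$$

**Proof.** The inequality $\|X-C\|\le\|X^\circ_A-C\|$ bounds $X$. Since $Y$ is orthogonal to $X_A^\circ-X$,

$$\gamma\operatorname{Trace}S\le\langle S,X_A^\circ-X\rangle=\langle X-C,X_A^\circ-X\rangle.$$

This bounds $S$, and hence $Y$. Taking the inner product of $\Delta Y=\Delta X-S+S'$ with $\Delta X$ gives

$$\|\Delta X\|^2+\langle S,X'\rangle+\langle S',X\rangle=\langle\Delta Y,\Delta A\rangle.\tag{9}$$

All terms on the left are nonnegative, so (7) follows.

Next, $\Delta Y X^{1/2}=(\Delta X+S')X^{1/2}$. Using (9), we get

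$$\mu(X)\|\Delta Y\|^2\le2\|X\|\,\|\Delta X\|^2+2\|S'\|\langle S',X\rangle\le\kappa\|\Delta Y\|\,\|\Delta A\|.$$

Thus $\mu(X)\|\Delta Y\|\le\kappa\|\Delta A\|$, and the same holds with $\mu(X')$. Combining these bounds with (7) proves (8). □

Inequality (7) recovers the $\frac12$-stability of all graphs. Inequality (8) shows that $\Phi(\cdot,C)$ is Lipschitz near $\bar A$ whenever $\Phi(\bar A,C)$ is nondegenerate. With Lemma 2.2, it recovers the $1$-stability of chordal graphs.

## 3 Hölder Stability and Chordality

We begin with generalized wheels, whose degenerate completions have a special form. For cycles, compare [11, Sec. 5].

**Lemma 3.1** *Let $G$ be a generalized wheel with hole $(1,\dots,\ell)$. Suppose that $X\succeq0$, that $\pi X\in\mathcal P_G$, and that $X$ has a stress $Z\ne0$. Then $Z$ is nonzero on every edge of the hole, and*

$$\mathcal Z=\mathbb RZ,\qquad\ker Z=\operatorname{range}X,\qquad\operatorname{rank}Z=\ell-2,\qquad\mathcal F=\{0\}.$$

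**Proof.** Let $M$ be the set of the $m=n-\ell$ vertices outside the hole, and let $X$ be the Gram matrix of $p_1,\dots,p_n$. Indices on the hole are taken modulo $\ell$. Each set $M\cup\{j,j+1\}$ is a clique, so its vectors are linearly independent. In particular, $\operatorname{rank}X\ge m+2$.

Any stress $Z'$ satisfies

$$Z'_{j,j-1}p_{j-1}+Z'_{jj}p_j+Z'_{j,j+1}p_{j+1}+\sum_{u\in M}Z'_{ju}p_u=0,\qquad j=1,\dots,\ell.$$

If $Z'_{j-1,j}=0$ for some $j$, then row $j$ of $Z'$ vanishes, so $Z'_{j,j+1}=0$. Going around the hole, we find that rows $1,\dots,\ell$ vanish. The independence of the $p_u$, $u\in M$, then gives $Z'=0$. This proves the first claim and shows that $\dim\mathcal Z=1$.

By rows $2,\dots,\ell-1$ of the equation $Zx=0$, a vector in $\ker Z$ is determined by its entries on $M\cup\{1,2\}$. Hence $\dim\ker Z\le m+2$. Since $\operatorname{range}X\subseteq\ker Z$, the two spaces coincide and have dimension $m+2$.

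Finally, $\mathcal T$ has codimension $(\ell-2)(\ell-1)/2$ in $\mathcal S^n$, while $\mathcal S^G$ has codimension $\ell(\ell-3)/2$. So $\dim\mathcal T=\dim\mathcal S^G-1$, which equals $\dim\pi(\mathcal T)$ by (3). Thus $\pi$ is injective on $\mathcal T$. □

The next proof uses this structure to show that two solutions can be far apart only if $\mu$ is correspondingly large at one of them.

**Theorem 3.2** *Every generalized wheel is $\frac23$-stable.*

**Proof.** Let $\bar X:=\Phi(\bar A,C)$. By (8), we may assume that $\bar X$ has a stress $Z$ with $\|Z\|=1$. Let $r:=\operatorname{rank}\bar X$. By (7), the solutions for data near $\bar A$ are near $\bar X$.

*Step 1.* We show that, for $X\succeq0$ near $\bar X$,

$$\mu(X)\ge c\,\lambda_{r+1}(X).\tag{10}$$

By Lemma 3.1, $Z$ has rank $n-r$. Hence $\lambda_{n-r}(Y^2)\ge c$ on an open neighborhood $\mathcal N$ of $\{Z,-Z\}$ in the unit sphere of $\mathcal S^G$. For $Y\in\mathcal N$, the rearrangement inequality for traces gives

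$$\operatorname{Trace}(XY^2)\ge\sum_{i=1}^n\lambda_i(X)\lambda_{n+1-i}(Y^2)\ge c\,\lambda_{r+1}(X).$$

The rest of the sphere is compact and contains no stress of $\bar X$. On it, $\operatorname{Trace}(XY^2)$ is bounded below by a positive constant for all $X$ near $\bar X$. This proves (10).

*Step 2.* We show that, for $X,X'\succeq0$ near $\bar X$,

$$\|X-X'\|\le\kappa_0\big(\|\pi(X-X')\|+\lambda_{r+1}(X)+\lambda_{r+1}(X')\big).\tag{11}$$

Write matrices in blocks according to $\operatorname{range}\bar X\oplus\ker\bar X$. Put

$$\psi(X):=X_{21}X_{11}^{-1}X_{12},\qquad\Sigma(X):=X_{22}-\psi(X)\succeq0.$$

Then $X=L\operatorname{Diag}(X_{11},\Sigma(X))L^T$, where $L\to I$ and $\Sigma(X)\to0$ as $X\to\bar X$. The min-max principle yields $\|\Sigma(X)\|\le\kappa\lambda_{r+1}(X)$.

Since $\mathcal F=\{0\}$, the linear map $H\mapsto(\pi H,H_{22})$ is injective. Therefore

$$\|X-X'\|\le\kappa\big(\|\pi(X-X')\|+\|\Sigma(X)\|+\|\Sigma(X')\|+\|\psi(X)-\psi(X')\|\big).$$

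The map $\psi$ is smooth near $\bar X$ and its derivative vanishes at $\bar X$. On a small ball about $\bar X$, the last term can thus be absorbed into the left side. This proves (11).

*Step 3.* Let $X,X'$ be the solutions for $A,A'$ near $\bar A$. Put $d:=\|X-X'\|$ and $\delta:=\|A-A'\|\le1$. If $d\le2\kappa_0\delta$, we are done. Otherwise, (10) and (11) give $\mu(X)+\mu(X')\ge cd$. Then (8) gives $d^3\le\kappa\delta^2$. □

We now turn to lower bounds. They start from a degenerate completion on a hole.

**Lemma 3.3** *Let $G$ be the cycle $(1,\dots,\ell)$ with $\ell\ge4$. There are unit vectors $p_1,\dots,p_\ell\in\mathbb R^2$ whose Gram matrix $R_\ell$ satisfies $\pi R_\ell\in\mathcal P_G$ and has an indefinite stress. For even $\ell$, we have $\pi R_\ell=I$.*

**Proof.** Let $p_j=(1,0)$ for odd $j$ and $p_j=(0,1)$ for even $j$, except that $p_\ell=(1,1)/\sqrt2$ when $\ell$ is odd. For even $\ell$, the identity is a completion of $\pi R_\ell$. For odd $\ell$, put $1/2$ on the nonedge $(1,\ell-1)$ and $0$ on the other nonedges. The resulting completion is the direct sum of an identity matrix and a $3\times3$ block with leading minors $1,\frac34,\frac14$. So in both cases there is a completion $X^\circ\succ0$.

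Let $\varphi_j$ be the oriented angle from $p_j$ to $p_{j+1}$. Then

$$\frac{p_{j-1}}{\sin\varphi_{j-1}}-(\cot\varphi_{j-1}+\cot\varphi_j)\,p_j+\frac{p_{j+1}}{\sin\varphi_j}=0.$$

These coefficients form a stress $Z\ne0$. It is indefinite because $\langle Z,X^\circ\rangle=\langle Z,R_\ell\rangle=0$. □

Odd cycles need this separate choice. An odd cycle cannot be represented by unit vectors in the plane with consecutive vectors orthogonal. By Lemma 3.1, all positive semidefinite completions of the identity partial matrix on an odd hole are therefore nondegenerate. The proof of [9, Thm. 3.6] uses the identity partial matrix for holes of every length; the matrix $R_\ell\oplus I$ provides a replacement in the odd case.

For $k=1$, the following construction has the same mechanism as [2, Example 4.54]. For larger $k$, we use the matrix $C$ to link the holes into a chain of inequalities like the one in Sturm's example for error bounds [13].

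**Theorem 3.4** *Suppose that $G$ contains $k\ge1$ disjoint holes with no edges between them, and that all except possibly the first have length at least five. Let $e$ be an edge of the first hole. Then there are $\bar A\in\mathcal P_G$ with unit diagonal and $C\in\mathcal S^n$ such that, for all small $t>0$,*

$$c\,t^{\theta_k}\le\|\Phi(\bar A+tE^e,C)-\Phi(\bar A,C)\|\le\kappa\,t^{\theta_k}.$$

*If all $k$ holes are even, one can take $\bar A=I$.*

**Proof.** *Step 1: the instance.* Let $\ell_1,\dots,\ell_k$ be the lengths of the holes. Put

$$\bar X:=R_{\ell_1}\oplus\dots\oplus R_{\ell_k}\oplus I,\qquad\bar A:=\pi\bar X.$$

By Lemma 3.3, $\bar A$ has a block diagonal positive definite completion. A stress of $\bar X$ vanishes in every row outside the holes, and it is block diagonal because no edges join the holes. By Lemmas 3.1 and 3.3, $\mathcal Z$ has a basis $Z_1,\dots,Z_k$, where $Z_i$ is supported on the $i$th hole, is indefinite, and has rank $\ell_i-2$. Moreover, $\ker\bar X$ is the direct sum of the ranges of the $Z_i$.

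Scale $Z_1$ so that $\langle Z_1,E^e\rangle=1$. For $i\ge2$, the rank of $Z_i$ is at least three, so we can choose its sign to give it at least two negative eigenvalues. By Sylvester's law of inertia, we can write

$$\begin{aligned}Z_1&=a_1z_1^T+z_1a_1^T+\sum_{v\in B_1}\pm vv^T,\\ Z_i&=a_iz_i^T+z_ia_i^T-w_iw_i^T+\sum_{v\in B_i}\pm vv^T\qquad(i\ge2),\end{aligned}\tag{12}$$

where the vectors appearing in (12) together form a basis of $\ker\bar X$. Define

$$B:=\{a_1,\dots,a_k\}\cup\{w_i-z_{i-1}\mid 2\le i\le k\}\cup B_1\cup\dots\cup B_k,$$

and put $\bar S:=\sum_{b\in B}bb^T$ and $C:=\bar X-\bar S$. By (5), $\Phi(\bar A,C)=\bar X$. For every $X\in\mathcal S^n$,

$$f(X):=\|X-C\|^2-\|\bar S\|^2=\|X-\bar X\|^2+2\langle\bar S,X\rangle.\tag{13}$$

Let $A_t:=\bar A+tE^e$, $\varepsilon:=t^{\theta_k}$ and $\zeta_i:=\varepsilon^{1-2^{i-k-1}}$ for $0\le i\le k$. As $t\to0$,

$$\zeta_0^2=t,\qquad\zeta_{i-1}^2=\varepsilon\zeta_i,\qquad\zeta_i\le\zeta_k=\sqrt\varepsilon,\qquad\varepsilon=o(\zeta_i).\tag{14}$$

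*Step 2: the upper bound.* Define $x\in\ker\bar X$ by

$$a_i^Tx=\varepsilon/2,\qquad z_i^Tx=\zeta_i,\qquad w_i^Tx=\zeta_{i-1},\qquad v^Tx=0\quad(v\in B_i).$$

Then $\|x\|^2=O(\varepsilon)$ and $x^T\bar Sx=k\varepsilon^2/4$. By (12) and (14), $x^TZ_1x=t$ and $x^TZ_ix=0$ for $i\ge2$. So $tE^e-\pi(xx^T)$ is orthogonal to $\mathcal Z$. By (3), it equals $\pi K$ for some $K\in\mathcal T$ with $\|K\|=O(\varepsilon)$.

The matrix $\widehat X:=\bar X+K+xx^T$ is a completion of $A_t$. By (4),

$$\widehat X=(I+U_K)\bar X(I+U_K)^T+xx^T-U_K\bar XU_K^T\succeq-\kappa\varepsilon^2I.$$

By (6), the matrix $(\gamma\widehat X+\kappa\varepsilon^2X^\circ_{A_t})/(\gamma+\kappa\varepsilon^2)$ is a positive semidefinite completion of $A_t$ within $O(\varepsilon^2)$ of $\widehat X$. Since $\langle\bar S,K\rangle=0$, the value of $f$ at this matrix is $O(\varepsilon^2)$. Hence the solution $X:=\Phi(A_t,C)$ satisfies, by (13),

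$$\|X-\bar X\|=O(\varepsilon),\qquad b^TXb=O(\varepsilon^2)\quad(b\in B).\tag{15}$$

*Step 3: the lower bound.* Consider the seminorm $|y|:=(y^TXy)^{1/2}$. Put $m_0:=\sqrt t$ and $m_i:=|z_i|$ for $i\ge1$. Since $X$ completes $A_t$, we have $\langle Z_1,X\rangle=t$ and $\langle Z_i,X\rangle=0$ for $i\ge2$. By (12), (15) and the Cauchy–Schwarz inequality,

$$t\le\kappa(\varepsilon m_1+\varepsilon^2),\qquad|w_i|^2\le\kappa(\varepsilon m_i+\varepsilon^2)\quad(i\ge2).$$

Also $m_{i-1}\le|w_i|+O(\varepsilon)$ for $i\geq 2$, because $w_i-z_{i-1}\in B$. Therefore

$$m_{i-1}^2\le\kappa(\varepsilon m_i+\varepsilon^2),\qquad i=1,\dots,k.$$

If $m_{i-1}\ge c\zeta_{i-1}$, then (14) gives $m_i\ge(c^2/\kappa)\zeta_i-\varepsilon\ge c'\zeta_i$ for small $t$. Starting from $m_0=\zeta_0$, we obtain

$$z_k^T(X-\bar X)z_k=m_k^2\ge c\,\varepsilon.$$

This proves the lower bound. □

The exponent $1/2$ has a different source. At a degenerate point, different multipliers give different quadratic models of the problem, as is familiar in nonlinear programming [10, 12]. The next lemma gives a checkable condition under which two such models respond differently to the same first-order change of the data.

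**Lemma 3.5** *Let $\bar X\succeq0$ and $\bar A:=\pi\bar X\in\mathcal P_G$. Suppose that $\bar X$ has a stress $Z$ and a flex $H$ with*

$$\pi(\bar XHZ+ZH\bar X)\ne0.\tag{16}$$

*Then there are $C\in\mathcal S^n$ and smooth curves $A_0(s),A_1(s)$ in $\mathcal P_G$, both starting at $\bar A$, such that for small $s>0$,*

$$\|A_1(s)-A_0(s)\|\le\kappa s^2,\qquad\|\Phi(A_1(s),C)-\Phi(A_0(s),C)\|\ge cs.$$

**Proof.** All spaces and projectors refer to $\bar X$. For $N\in\mathcal T^\perp$, define $\Gamma_N:\mathcal T\to\mathcal T$ by

$$\Gamma_NK:=\bar X^+KN+NK\bar X^+.$$

This is the operator behind the curvature term in the second-order conditions of SDP [2, 14]. Since $\langle\Gamma_NK,K'\rangle=2\operatorname{Trace}(\bar X^+KNK')$, it is self-adjoint, and it is positive semidefinite when $N\succeq0$.

*Step 1: two multipliers.* For $\lambda>0$, put $R:=(\bar X+\lambda I)^{-1}HZ$ and $J:=R+R^T$. As $\lambda\to\infty$,

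$$J=\lambda^{-1}(HZ+ZH)-\lambda^{-2}(\bar XHZ+ZH\bar X)+O(\lambda^{-3}).$$

By (16), we can fix $\lambda>\|Z\|$ with $\pi J\ne0$. Set

$$C:=\bar X-\lambda\Pi,\qquad S_i:=\lambda\Pi+iZ,\qquad L_i:=\mathrm{Id}+\Gamma_{S_i}\qquad(i=0,1).$$

Both $S_i$ are positive definite on $\ker\bar X$, and both $L_i$ are positive definite on $\mathcal T$.

From $Z=\Pi Z\Pi$ and $\Pi H\Pi=0$ we get $R\Pi=R$ and $\Pi R=0$. Hence $J\in\mathcal T$, $J\Pi=R$, and

$$R+\lambda\bar X^+R=\bar X^+(\bar X+\lambda I)R=\bar X^+HZ.$$

Adding the transpose gives $L_0J=\Gamma_ZH$.

*Step 2: two directions.* Let $W\in\mathcal T$ be the component of $J$ orthogonal to $\mathcal F$. It is nonzero because $\pi J\ne0$. Put $K_0:=L_0^{-1}W$. Then $L_0K_0\perp\mathcal F$, whereas

$$\langle L_1K_0,H\rangle=\langle W,H\rangle+\langle K_0,\Gamma_ZH\rangle=\langle K_0,L_0J\rangle=\langle W,J\rangle\ne0.$$

Let $K_1$ minimize $\langle K,L_1K\rangle$ over $K\in K_0+\mathcal F$. Then $L_1K_1\perp\mathcal F$. Consequently,

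$$K_1\ne K_0,\qquad\pi K_1=\pi K_0.\tag{17}$$

By (3), we can write $L_iK_i=Y_i+N_i$ with $Y_i\in\mathcal S^G$ and $N_i\in\mathcal T^\perp$.

*Step 3: two curves.* Let $P_i(s):=I+sU_{K_i}$ and define

$$X_i(s):=P_i(s)\bar XP_i(s)^T,\qquad \widehat S_i(s):=P_i(s)^{-T}(S_i+sN_i)P_i(s)^{-1}.$$

For small $s$, these matrices are positive semidefinite, $\widehat S_i(s)X_i(s)=0$, and $A_i(s):=\pi X_i(s)$ lies in $\mathcal P_G$. By (4),

$$X_i(s)=\bar X+sK_i+O(s^2),\qquad \widehat S_i(s)=S_i+s(N_i-\Gamma_{S_i}K_i)+O(s^2).$$

It follows that

$$C_i(s):=X_i(s)-\widehat S_i(s)+iZ-sY_i=C+O(s^2).$$

Since $sY_i-iZ\in\mathcal S^G$, condition (5) shows that $X_i(s)=\Phi(A_i(s),C_i(s))$. As $\Phi$ is nonexpansive in its second argument,

$$\Phi(A_i(s),C)=\bar X+sK_i+O(s^2).$$

Both estimates now follow from (17). □

The multiplier $\lambda\Pi$ has rank $n-\operatorname{rank}\bar X$. So the instance $(\bar A,C)$ constructed here even satisfies strict complementarity.

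**Theorem 3.6** *If $G$ is neither chordal nor a generalized wheel, then $G$ is not $\alpha$-stable for any $\alpha>\frac12$.*

**Proof.** It suffices to verify the hypothesis of Lemma 3.5.

*Case 1: some vertex outside a hole has a nonneighbor on that hole.* Label the hole $(1,\dots,\ell)$ so that the outside vertex $u$ is not adjacent to $1$. Take $p_1,\dots,p_\ell$ from Lemma 3.3. Choose orthonormal vectors $q_v$, $v>\ell$, orthogonal to their plane. Put $p_u:=q_u+\eta p_2$, and $p_v:=q_v$ for the other $v>\ell$. Let $\bar X$ be the Gram matrix of $p_1,\dots,p_n$.

For $\eta=0$ we have $\pi\bar X\in\mathcal P_G$. Since $\mathcal P_G$ is open, we can fix $\eta>0$ for which this still holds. The stress $Z$ of the hole, extended by zeros, is a stress of $\bar X$.

No linear dependence among the $p_v$ involves $p_u$, so $\Pi e_u=0$. Hence $H:=E^{1u}$ is a flex. We have $HZ=e_ue_1^TZ$, and so, by Lemma 3.1,

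$$(\bar XHZ+ZH\bar X)_{22}=2\bar X_{2u}Z_{12}=2\eta Z_{12}\ne0.$$

This gives (16).

*Case 2: for every hole, each vertex outside it is adjacent to all of its vertices.* Take a hole $(1,\dots,\ell)$. Since $G$ is not a generalized wheel, there are nonadjacent vertices $u,u'$ outside it. Then $(1,u,3,u')$ is also a hole. If $\ell\ge5$, vertex $4$ lies outside this new hole and is not adjacent to $1$, contrary to the assumption. So $\ell=4$, and the six vertices $1,2,3,4,u,u'$ induce an octahedron.

Relabel them $1,\dots,6$ so that their three nonedges are $(1,2)$, $(3,4)$ and $(5,6)$. Define orthogonal vectors in $\mathbb R^n$ by

$$y:=(1,1,0,0,1,1,0,\dots,0)^T,\qquad z:=(0,0,1,1,1,-1,0,\dots,0)^T,$$

and put

$$\bar X:=I-\tfrac14(yy^T+zz^T),\qquad Z:=yz^T+zy^T,\qquad H:=E^{12}-E^{34}-E^{56}.$$

The matrix $\bar X$ is an orthogonal projector whose kernel is spanned by $y$ and $z$. Since $Z_{12}=Z_{34}=Z_{56}=0$, the matrix $Z$ is a stress. With $Q:=[y,z]$,

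$$Q^TE^{12}Q=\operatorname{Diag}(2,0),\quad Q^TE^{34}Q=\operatorname{Diag}(0,2),\quad Q^TE^{56}Q=\operatorname{Diag}(2,-2).$$

Thus $\bar X+\eta(E^{12}+E^{34})$ is a positive definite completion of $\pi\bar X$ for small $\eta>0$. Also $Q^THQ=0$, so $H$ is a flex and $\bar XHZ=HZ$. On the edge $(1,5)$,

$$(\bar XHZ+ZH\bar X)_{15}=Z_{25}-Z_{16}=2.$$

This gives (16). □

We can now state the classification.

**Theorem 3.7** *Let $G$ be a simple graph. The largest $\alpha\in(0,1]$ for which $G$ is $\alpha$-stable exists and equals*

*(i) $1$, if $G$ is chordal;*

*(ii) $2/3$, if $G$ is a generalized wheel;*

*(iii) $1/2$, in all other cases.*

**Proof.** Part (i) is Qi's result; see Lemmas 2.2 and 2.3. Part (ii) follows from Theorem 3.2 and from Theorem 3.4 with $k=1$. Part (iii) follows from Lemma 2.3 and Theorem 3.6. □

**Example 3.8** *On the cycle $(1,2,3,4)$, the completions of $I+tE^{12}$ are*

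$$\begin{bmatrix}1&t&x&0\\t&1&0&y\\x&0&1&0\\0&y&0&1\end{bmatrix}.$$

*Such a matrix is positive semidefinite exactly when $|x|,|y|\le1$ and $(1-x^2)(1-y^2)\ge t^2$. With $a_1=e_1-e_3$, the instance of Theorem 3.4 asks for the point of this region nearest to $(2,1)$. That point moves away from $(1,1)$ by order $t^{2/3}$, and no instance on this graph has a worse exponent. Adding one isolated vertex to the graph lowers the exponent in Theorem 3.7 to $1/2$.*

## 4 Calmness Implications

In Lemma 3.5 both partial matrices move. In applications such as correlation stress testing [9, Example 4.2], it is also natural to compare all perturbed problems with one reference problem. We show that Theorem 3.4 gives the worst rate for this comparison among graphs that become chordal after deleting $k$ edges.

We use the following form of Sturm's error bound [13]. We include its facial reduction proof to make the dependence on the dimension explicit.

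**Lemma 4.1** *Let $\mathcal L\subseteq\mathcal S^n$ be an affine space of dimension at most $k$ that meets $\mathcal S^n_+$. For each bounded subset of $\mathcal L$ there is $\kappa$ such that all $W$ in that subset satisfy*

$$\operatorname{dist}(W,\mathcal L\cap\mathcal S^n_+)\le\kappa\operatorname{dist}(W,\mathcal S^n_+)^{2^{-k}}.$$

**Proof.** We use induction on $k$; the claim is trivial if $\mathcal L$ is a point. By restricting to the orthogonal complement of their common kernel, we may assume that the matrices in $\mathcal L$ have no common null vector. Put $\eta:=\operatorname{dist}(W,\mathcal S_+^n)$, so that $W+\eta I\succeq0$.

If $\mathcal L$ contains a matrix $W^\circ\succeq\gamma I\succ0$, then $(\gamma W+\eta W^\circ)/(\gamma+\eta)$ lies in $\mathcal L\cap\mathcal S^n_+$ and is within $O(\eta)$ of $W$.

Otherwise, separation gives a nonzero $N\succeq0$ orthogonal to all of $\mathcal L$. Then

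$$\|(W+\eta I)N\|^2\le\kappa\langle W+\eta I,N\rangle=O(\eta),$$

so $\|WN\|=O(\sqrt\eta)$. The affine space $\mathcal L':=\{W'\in\mathcal L\mid W'N=0\}$ contains $\mathcal L\cap\mathcal S^n_+$. It is strictly smaller than $\mathcal L$ because there is no common null vector. The matrix $W$ is within $O(\sqrt\eta)$ of some $W'\in\mathcal L'$, and hence $\operatorname{dist}(W',\mathcal S^n_+)=O(\sqrt\eta)$. Applying the induction hypothesis to $W'$ completes the proof. □

**Theorem 4.2** *If $G$ can be made chordal by deleting at most $k$ edges, then $G$ is $\theta_k$-calm. For each $k\ge1$, a disjoint union of $k$ cycles of length at least five satisfies this hypothesis and is not $\alpha$-calm for any $\alpha>\theta_k$.*

**Proof.** The second statement follows from Theorem 3.4. For the first, let $(\bar X,\bar S,\bar Y)$ solve (5) for $(\bar A,C)$. A stress of $\bar X$ that vanishes on the deleted edges is a stress for the remaining chordal graph, so it is zero by Lemma 2.2. Hence the affine space $\mathcal L:=\bar S+\mathcal Z$ has dimension at most $k$. Every positive semidefinite matrix in $\mathcal L$ is a multiplier for $\bar X$.

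Let $(X,S,Y)$ solve (5) for $A$ near $\bar A$, and put $d:=\|X-\bar X\|$. By Lemma 2.3, $S$ is bounded, so $S\bar X=S(\bar X-X)=O(d)$. From

$$Y-\bar Y=(X-\bar X)-(S-\bar S)\tag{18}$$

we get $(Y-\bar Y)\bar X=O(d)$. Since $\mathcal Z$ is the kernel of right multiplication by $\bar X$ on $\mathcal S^G$, the matrix $Y-\bar Y$ is within $O(d)$ of $\mathcal Z$. By (18), the positive semidefinite matrix $S$ is then within $O(d)$ of $\mathcal L$.

Lemma 4.1 now gives a multiplier $S'$ for $\bar X$ with $\|S-S'\|=O(d^{2^{-k}})$. The matrix $Y':=\bar X-C-S'$ satisfies $\|Y-Y'\|=O(d^{2^{-k}})$. By (7),

$$d^2\le\kappa\,d^{2^{-k}}\|A-\bar A\|.$$

This yields $d\le\kappa\|A-\bar A\|^{\theta_k}$. □

Every nonchordal graph satisfies the hypothesis of Theorem 3.4 with $k=1$. We can therefore add two conditions to the equivalences in [9, Thm. 3.7].

**Corollary 4.3** *For a simple graph $G$, the following are equivalent.*

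*(i) $G$ is chordal.*

*(ii) $G$ is $1$-stable.*

*(iii) $G$ is $\alpha$-calm for some $\alpha>2/3$.*

**Example 4.4** *(Nearest correlation matrices with prescribed zeros) Consider correlation matrices of order $6k$ whose entries on the edges of $k$ disjoint hexagons are required to vanish. The identity matrix is feasible. By Theorem 3.4, there is a target $C$ for which changing one prescribed zero to a small $t>0$ moves the nearest feasible matrix by exact order $t^{2^k/(2^{k+1}-1)}$. Hence no calmness exponent larger than $1/2$ holds for all graphs, even at $\bar A=I$ with only one entry perturbed.*

## 5 Conclusion

For data with a positive definite completion, we determined the best local Hölder exponent of the nearest completion on every graph. Qi's Lipschitz estimate extends to no nonchordal graph. Among nonchordal graphs, the classical square-root estimate can be improved only for generalized wheels, where the exponent is $2/3$. We also found the worst calmness exponent among graphs that become chordal after deleting $k$ edges.

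Two questions are not settled here. Theorems 3.4 and 4.2 bound the best calmness exponent of an individual graph, but do not always determine it. Also, the curves in Lemma 3.5 may change the prescribed diagonal, and we have not determined whether Theorem 3.7(iii) persists when both $C$ and the diagonal are fixed.
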